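# A Projection Proof of Selection Consistency for Longitudinal Models with Time-Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated measurements make it possible to ask which regression effects change over time. Lu, Zhang, Wang and Ran (2026) proved that their group-sparse spline estimator, TV-Select, identifies these effects with probability tending to one. We give a simpler proof. Once the noise and both bias terms are moved into the penalty, the criterion becomes a squared distance to the target plus a tilted group norm. Projection onto the active blocks cannot increase the first term, by Pythagoras' theorem, and it decreases the second, by irrepresentability. No subgradient, dual certificate, or covering argument is needed. The theorem keeps its original beta-min constant and is proved under a subset of its original hypotheses. Short proofs of the accompanying estimation and inference theorems are included.

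## 1 Introduction

In a longitudinal study, the effect of a covariate may drift during follow-up. Hastie and Tibshirani (1993) formalized such behavior through varying-coefficient models. Lu et al. (2026) combined the group penalty of Yuan and Lin (2006) with the roughness penalty of Eilers and Marx (1996) to decide which coefficients vary. Their main result, Theorem 2, is exact recovery of the varying set. Their refitting, classification, and inference results all depend on it.

Exact recovery under irrepresentability was established for the Lasso by Zhao and Yu (2006) and Wainwright (2009), and for the group Lasso by Bach (2008). The usual proof is Wainwright's primal–dual witness construction. Tropp (2006) gave a related argument, and Lee, Sun and Taylor (2015) gave a general version. Lu et al. (2026) follow this route. They solve a restricted problem, extend its subgradient to the inactive blocks, verify strict dual feasibility, and use the resulting certificate again to exclude other minimizers.

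Two earlier arguments are closest to ours. For noiseless, equality-constrained basis pursuit, Tropp (2004, Theorem 3.3) observed that regression on the active columns shrinks the $\ell_1$ norm of any competing representation. Eldar, Kuppinger and Bölcskei (2010, Theorem 2) extended this to blocks. We borrow this reading of irrepresentability as a contraction. For the penalized problem, the shortest earlier proof we know is that of van de Geer and Bühlmann (2009, Lemmas 6.1–6.2 and Section 11) for the Lasso. They avoid a witness by splitting the Karush–Kuhn–Tucker (KKT) system, eliminating the active error, and deriving an identity between the subgradient and a Schur complement.

The present proof applies the contraction directly to the noisy penalized criterion. The obstacle is that projection can increase the residual sum of squares, because the response is not in the span of the active columns. Transferring one linear term from the loss to the penalty removes this obstacle. Projection then improves every vector that has a nonzero inactive block, so false positives are excluded before any optimality condition is written down.

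We also prove Theorems 1 and 3 of Lu et al. (2026), keeping their theorem numbers. These two proofs shorten standard arguments: the basic inequality of Bickel, Ritov and Tsybakov (2009) and Lounici et al. (2011), and the sandwich analysis of Liang and Zeger (1986). The only concentration bound needed is proved by Gaussian averaging, as in Hsu, Kakade and Zhang (2012). No result of Lu et al. (2026) is used.

Section 2 recalls the model and estimators. Section 3 presents the projection step, Section 4 states the theorems, and Section 5 concludes. Proofs follow the references.

## 2 Methodology

### 2.1 Longitudinal Model

Subject $i\le N$ is observed at times $t_{ij}\in[0,1]$, $j\le n_i$, and $n=\sum_i n_i$. The responses satisfy
$$
y_{ij}=\beta_0+\sum_{k=1}^p x_{ijk}\{\mu_{0k}+g_{0k}(t_{ij})\}+\varepsilon_{ij},\qquad \int_0^1g_{0k}(t)\,dt=0 .
$$
The varying set is $S=\{k:g_{0k}\not\equiv0\}$, of size $s_v$. An index outside $S$ belongs to $\mathcal S_{\rm const}$ if $\mu_{0k}\ne0$ and to $\mathcal S_{\rm zero}$ otherwise. We write $\mathcal D$ for the covariates and times.

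Let $\boldsymbol C(t)\in\mathbb R^{q_e}$ be an $L_2[0,1]$-orthonormal basis of the centered spline space. The matrix $\mathbf Z_k$ has rows $x_{ijk}\boldsymbol C(t_{ij})^\top$. Put $\mathbf Z=[\mathbf Z_1,\dots,\mathbf Z_p]$, and assume that $\bar{\mathbf X}=[\mathbf 1,\mathbf X]$ has full column rank. Let $\theta_k^*$ be the coefficient of the spline approximation to $g_{0k}$, with $\theta_k^*=0$ for $k\notin S$. With $\gamma_0=(\beta_0,\mu_0^\top)^\top$ and approximation remainder $\mathbf r$, the stacked model is
$$
\mathbf y=\bar{\mathbf X}\gamma_0+\mathbf Z\theta^*+\boldsymbol\varepsilon+\mathbf r. \tag{1}
$$

For block vectors, $\|v\|_{2,1}=\sum_k\|v_k\|_2$ and $\|v\|_{2,\infty}=\max_k\|v_k\|_2$. Subvectors such as $v_S$ are padded with zeros when necessary.

### 2.2 Penalized Selection Estimator

Given $\lambda_1>0$, $\lambda_2\ge0$, and a roughness matrix $\Omega\succeq0$, TV-Select computes a minimizer $(\hat\gamma,\hat\theta)$ of
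$$
\frac1{2n}\|\mathbf y-\bar{\mathbf X}\gamma-\mathbf Z\theta\|_2^2+\lambda_1\|\theta\|_{2,1}+\lambda_2\theta^\top\Omega_p\theta,\qquad \Omega_p=I_p\otimes\Omega. \tag{2}
$$
Set $\widehat S=\{k:\hat\theta_k\ne0\}$, $\hat g_k=\boldsymbol C^\top\hat\theta_k$, and $\Delta=\hat\theta-\theta^*$. Let $P_X$ be the orthogonal projection onto the columns of $\bar{\mathbf X}$, and define
$$
\tilde{\mathbf Z}=(I-P_X)\mathbf Z,\qquad H=\frac{\tilde{\mathbf Z}^\top\tilde{\mathbf Z}}n+2\lambda_2\Omega_p,\qquad G_S=H_{SS},\qquad \|v\|_H^2=v^\top Hv .
$$
The matrix $H$ may be singular.

### 2.3 Classification and Post-selection Inference

Let $\hat\mu^R$ be the coefficient of $\mathbf X$ in the least-squares fit of $\mathbf y$ on $[\bar{\mathbf X},\mathbf Z_{\widehat S}]$. An index $k\notin\widehat S$ is declared constant if $|\hat\mu_k^R|>\tau_N$ and zero otherwise. Denote by $\mathcal A_n$ the event that all three classes are correct.

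The inferential estimators need only be specified on $\mathcal A_n$ and may take any values elsewhere. Put $\mathbf X_c=\mathbf X_{\mathcal S_{\rm const}}$ and $W=[\mathbf 1,\mathbf X_S,\mathbf Z_S]$. With $P_W$ the projection onto the columns of $W$, let $\tilde{\mathbf X}_c=(I-P_W)\mathbf X_c$ and $A_{c,n}=\tilde{\mathbf X}_c^\top\tilde{\mathbf X}_c/n$. Least squares on $[\mathbf X_c,W]$ gives the coefficient $\hat\mu_c^{PS}$ of $\mathbf X_c$ and the residual $\hat{\boldsymbol\varepsilon}$. For any starting value $(\mu^P,\alpha^P)$, the one-step and oracle estimators are
$$
\hat\mu_c^{DB}=\mu^P+A_{c,n}^{-1}\frac{\tilde{\mathbf X}_c^\top(\mathbf y-\mathbf X_c\mu^P-W\alpha^P)}n,\qquad
\hat\mu_c^{or}=A_{c,n}^{-1}\frac{\tilde{\mathbf X}_c^\top\mathbf y}n .
$$
With a subscript $i$ selecting the rows of subject $i$, define
$$
\Gamma_{c,n}=\frac1n\sum_i\tilde{\mathbf X}_{c,i}^\top\operatorname{Var}(\boldsymbol\varepsilon_i\mid\mathcal D)\tilde{\mathbf X}_{c,i},\qquad
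\hat\Gamma_c=\frac1n\sum_i\tilde{\mathbf X}_{c,i}^\top\hat{\boldsymbol\varepsilon}_i\hat{\boldsymbol\varepsilon}_i^\top\tilde{\mathbf X}_{c,i}.
$$

## 3 Projection Step

This section is deterministic. Collect the noise, approximation bias, and smoothing bias in one vector,
$$
w=\frac{\tilde{\mathbf Z}^\top(\boldsymbol\varepsilon+\mathbf r)}n-2\lambda_2\Omega_p\theta^*,\qquad \rho=\|w\|_{2,\infty}.
$$
Up to an additive constant, minimizing (2) over $\gamma$ leaves the profiled criterion
$$
Q(\theta)=\tfrac12\|\theta-\theta^*\|_H^2+\Phi(\theta),\qquad \Phi(\theta)=\lambda_1\|\theta\|_{2,1}-w^\top\theta. \tag{3}
$$
The quadratic term is centered at a point of the active subspace $V=\{\theta:\theta_{S^c}=0\}$. When $G_S\succ0$, the $H$-orthogonal projection onto $V$ is
$$
\Pi\theta=\theta_S+G_S^{-1}H_{SS^c}\theta_{S^c}.
$$
We use the irrepresentability and active-inverse conditions of Lu et al. (2026). For constants $\eta\in(0,1)$ and $C_G>0$, and every block vector $u$ indexed by $S$, they read
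$$
\max_{k\notin S}\|H_{kS}G_S^{-1}u\|_2\le(1-\eta)\|u\|_{2,\infty}, \tag{4}
$$
$$
\|G_S^{-1}u\|_{2,\infty}\le C_G\|u\|_{2,\infty}. \tag{5}
$$

**Proposition 1 (Descent under projection).** *Suppose that $G_S\succ0$, that (4) and (5) hold, and that $c:=\eta\lambda_1-(2-\eta)\rho>0$. Then*
$$
Q(\Pi\theta)\le Q(\theta)-c\,\|\theta_{S^c}\|_{2,1}\qquad\text{for every }\theta. \tag{6}
$$
*Moreover, $Q$ has exactly one minimizer. It lies in $V$ and satisfies $\|\Delta\|_{2,\infty}\le C_G(\lambda_1+\rho)$.*

Inequality (6) replaces the construction of the dual certificate, its verification, and its second use for uniqueness. The identity of van de Geer and Bühlmann (2009) can be viewed as a first-order counterpart of (6) at a minimizer. Because (6) holds at every point, it also controls inexact solutions: if $Q(\theta)\le\min Q+\epsilon$, then $\|\theta_{S^c}\|_{2,1}\le\epsilon/c$.

## 4 Asymptotic Properties

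### 4.1 Assumptions

Constants do not depend on $n$. Conditions on a random design are required only with probability tending to one.

**Assumption 1 (Clustered errors).** Given $\mathcal D$, the vectors $\boldsymbol\varepsilon_i$ are independent and centered, with $\|a^\top\boldsymbol\varepsilon_i\|_{\psi_2}\le K_\varepsilon\|a\|_2$ for all $a$. In addition, $\max_k\|\tilde{\mathbf Z}_k\|_{\rm op}^2\le K_Zn$.

**Assumption 2 (Spline approximation).** For a smoothness order $r>0$, we have $\max_{k\in S}\|g_{0k}-\boldsymbol C^\top\theta_k^*\|_\infty\le K_gq_e^{-r}$ and $\|\mathbf r\|_2^2/n=O(s_vq_e^{-2r})$.

**Assumption 3 (Identifiability).**

(a) There are $\kappa_Z,\kappa_D>0$ such that, for all $a$ and all $v$ with $\|v_{S^c}\|_{2,1}\le3\|v_S\|_{2,1}$,
$$
\frac{\|\tilde{\mathbf Z}v\|_2^2}n\ge\kappa_Z^2\|v_S\|_2^2,\qquad
\frac{\|\bar{\mathbf X}a+\mathbf Zv\|_2^2}n\ge\kappa_D^2\{\|a\|_2^2+\|v_S\|_2^2\}.
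$$

(b) $G_S\succ0$ and (5) holds.

**Assumption 4 (Tuning).** Put
$$
\zeta_n=\sqrt{\frac{q_e+\log p}n},\qquad b_n=\Big\|\frac{\tilde{\mathbf Z}^\top\mathbf r}n\Big\|_{2,\infty},\qquad \delta_n=2\lambda_2\|\Omega_p\theta^*\|_{2,\infty}.
$$
Then $\lambda_1/\zeta_n\to\infty$, and $b_n+\delta_n\le c_0\lambda_1$ for a constant $c_0<1/2$.

**Assumption 5 (Group irrepresentability).** Condition (4) holds.

**Remark 1 (Relation to the original conditions).** Each assumption is implied by the one with the same number in Lu et al. (2026). We omit their bounds on cluster sizes, cross-Gram blocks, and the spectrum of $\bar{\mathbf X}^\top\bar{\mathbf X}/n$. We also omit their Assumption 6, and we state growth restrictions only where they are used. The theorems below therefore contain the original ones.

### 4.2 Main Results

**Theorem 1 (Estimation error).** *If Assumptions 1, 2, 3(a), and 4 hold, then, uniformly over the minimizers of (2),*
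$$
\frac{\|\tilde{\mathbf Z}\Delta\|_2^2}n+\|\Delta_S\|_2^2=O_p(s_v\lambda_1^2),\qquad \|\Delta_{S^c}\|_{2,1}=O_p(s_v\lambda_1), \tag{7}
$$
$$
\frac{\|\bar{\mathbf X}(\hat\gamma-\gamma_0)+\mathbf Z\Delta\|_2^2}n+\|\hat\gamma-\gamma_0\|_2^2+\|\Delta_S\|_2^2
=O_p\Big(\frac pn+s_v\lambda_1^2+s_vq_e^{-2r}\Big). \tag{8}
$$
*When $s_v=O(1)$, also*
$$
\max_{k\in S}\|\Delta_k\|_2=O_p(\lambda_1),\qquad \max_{k\in S}\|\hat g_k-g_{0k}\|_{L_2}=O_p(\lambda_1+q_e^{-r}). \tag{9}
$$

The blockwise bounds (9) follow directly from (7). The KKT analysis used for them in the original proof is not needed.

**Theorem 2 (Exact recovery of the varying set).** *Let Assumptions 1, 2, 3(b), 4, and 5 hold with $b_n+\delta_n=o_p(\lambda_1)$. Suppose that, for a constant $C_\star>C_G$,*
$$
\liminf_{n\to\infty}\frac{\min_{k\in S}\|\theta_k^*\|_2}{\lambda_1}>C_\star .
$$
*With probability tending to one, the profiled criterion has a unique minimizer and $\widehat S=S$.*

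This is the main theorem of Lu et al. (2026), with the same beta-min constant. Their statement also assumes $s_v=O(1)$ and Assumption 3(a), neither of which plays a role in recovery.

**Corollary 1 (Constant and zero effects).** *Add Assumption 3(a) to the conditions of Theorem 2. If*
$$
r_{\mu,n}:=\sqrt{\log(2p)/n}+\sqrt{s_v}\,q_e^{-r}=o(\tau_N)\qquad\text{and}\qquad\min_{k\in\mathcal S_{\rm const}}|\mu_{0k}|>2\tau_N,
$$
*then $\Pr(\mathcal A_n)\to1$.*

For bounded $s_v$ and $p\ge2$, as required by Lemma 1 of Lu et al. (2026), this gives their Corollary 2. No $\ell_1$ bound on the rows of the inverse Gram matrix is used.

**Theorem 3 (Cluster-robust oracle inference).** *In the setting of Corollary 1, let $|\mathcal S_{\rm const}|$ be fixed, $s_vq_e=o(n)$, $s_vq_e^{-2r}\to0$, and $\max_i\|\tilde{\mathbf X}_{c,i}\|_{\rm op}=O(1)$. Suppose that, in probability, $A_{c,n}\to\Sigma_c\succ0$, $\Gamma_{c,n}\to\Gamma_c\succ0$, and*
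$$
A_{c,n}^{-1}\tilde{\mathbf X}_c^\top\mathbf r/\sqrt n\to0. \tag{10}
$$
*Then $\hat\mu_c^{DB}=\hat\mu_c^{PS}=\hat\mu_c^{or}$ on $\mathcal A_n$, and*
$$
\sqrt n(\hat\mu_c^{DB}-\mu_{0,c})\xrightarrow{d}N(0,\Sigma_c^{-1}\Gamma_c\Sigma_c^{-1}),\qquad \hat\Gamma_c-\Gamma_{c,n}=o_p(1).
$$
*Hence $A_{c,n}^{-1}\hat\Gamma_cA_{c,n}^{-1}$ is consistent for the limiting covariance. Condition (10) holds whenever $\sqrt{ns_v}\,q_e^{-r}\to0$.*

The fourth-moment and Lindeberg conditions in the original statement follow from the remaining hypotheses and are omitted.

## 5 Conclusion

Selection consistency of TV-Select follows from the fact that one linear map improves both terms of the recentered criterion. The spline basis, roughness penalty, and within-subject dependence enter only through the matrix $H$ and the number $\rho$. Proposition 1 therefore applies to any group Lasso with a convex quadratic loss. It uses the uniform condition (4) assumed by Lu et al. (2026), and we make no claim under weaker, sign-dependent versions of irrepresentability.

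## References

Bach, F. R. (2008). Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9, 1179–1225.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with B-splines and penalties. *Statist. Sci.* 11, 89–121.

Eldar, Y. C., Kuppinger, P. and Bölcskei, H. (2010). Block-sparse signals: uncertainty relations and efficient recovery. *IEEE Trans. Signal Process.* 58, 3042–3054. arXiv:0906.3173.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. R. Stat. Soc. B* 55, 757–796.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, no. 52. arXiv:1110.2842.

Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Stat.* 9, 608–642. arXiv:1305.7477.

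Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2164–2204.

Lu, Y., Zhang, T., Wang, Y. and Ran, M. (2026). Group-sparse smoothing for longitudinal models with time-varying coefficients. arXiv:2603.07656.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50, 2231–2242.

Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inform. Theory* 52, 1030–1051. Corrigendum in vol. 55 (2009).

van de Geer, S. A. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* 3, 1360–1392. arXiv:0910.0722.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

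Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68, 49–67.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.

## Proofs

### Profiled criterion

By (1), minimizing over $\gamma$ turns the smooth part of (2) into
$$
\frac1{2n}\|(I-P_X)(\boldsymbol\varepsilon+\mathbf r)-\tilde{\mathbf Z}(\theta-\theta^*)\|_2^2+\lambda_2\theta^\top\Omega_p\theta .
$$
This quadratic has Hessian $H$ and gradient $-w$ at $\theta^*$, which proves (3).

Since $|w^\top v|\le\rho\|v\|_{2,1}$, the function $\Phi$ is $(\lambda_1+\rho)$-Lipschitz for $\|\cdot\|_{2,1}$ and satisfies $\Phi(v)\ge(\lambda_1-\rho)\|v\|_{2,1}$. Also $\Phi(\theta)=\Phi(\theta_S)+\Phi(\theta_{S^c})$. Hence, for every $\theta$ and every $\theta'\in V$,
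$$
\Phi(\theta')-\Phi(\theta)\le(\lambda_1+\rho)\|\theta'-\theta_S\|_{2,1}-(\lambda_1-\rho)\|\theta_{S^c}\|_{2,1}. \tag{11}
$$

### Proof of Proposition 1

By the definition of $\Pi$, we have $\{H(\theta-\Pi\theta)\}_S=0$. Thus $\theta-\Pi\theta$ is $H$-orthogonal to $\Pi\theta-\theta^*\in V$, and Pythagoras' theorem gives $\|\Pi\theta-\theta^*\|_H\le\|\theta-\theta^*\|_H$. By (4),
$$
\|\Pi\theta-\theta_S\|_{2,1}=\max_{\|u\|_{2,\infty}\le1}\sum_{k\notin S}\theta_k^\top H_{kS}G_S^{-1}u\le(1-\eta)\|\theta_{S^c}\|_{2,1}.
$$
So (11) with $\theta'=\Pi\theta$ gives $\Phi(\Pi\theta)\le\Phi(\theta)-c\|\theta_{S^c}\|_{2,1}$. This proves (6).

On $V$, the function $Q$ is a positive definite quadratic plus a nonnegative convex function, so it has a unique minimizer $\hat\theta$ there. For $\theta\notin V$, (6) gives $Q(\theta)>Q(\Pi\theta)\ge Q(\hat\theta)$. Thus $\hat\theta$ is the unique global minimizer.

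Finally, fix $k\in S$, and let $a$ equal $(G_S\Delta_S)_k$ in block $k$ and zero elsewhere. For $t>0$, (11) gives
$$
0\le Q(\hat\theta-ta)-Q(\hat\theta)\le-t\|a\|_2^2+\tfrac12t^2\|a\|_H^2+t(\lambda_1+\rho)\|a\|_2 .
$$
Dividing by $t$ and letting $t\downarrow0$ shows that $\|a\|_2\le\lambda_1+\rho$. Hence $\|G_S\Delta_S\|_{2,\infty}\le\lambda_1+\rho$, and (5) completes the proof. ∎

### Auxiliary Lemma

We use the standard equivalence of sub-Gaussian definitions (Vershynin, 2018, Proposition 2.5.2). If $\xi$ is centered and $\|\xi\|_{\psi_2}\le K$, then $\mathbb Ee^{\xi}\le e^{CK^2}$ and $\mathbb E\xi^4\le CK^4$ for an absolute constant $C$. Multiplying over independent subjects gives
$$
\mathbb E(e^{a^\top\boldsymbol\varepsilon}\mid\mathcal D)\le e^{\sigma^2\|a\|_2^2/2}\quad\text{for all }a\in\mathbb R^n,\qquad\sigma^2=2CK_\varepsilon^2 .
$$

**Lemma 1 (Noise bound).** *Under Assumption 1, let $B_1,\dots,B_m$ be $\mathcal D$-measurable $n\times d$ matrices with operator norms at most one. Then $\max_k\|B_k^\top\boldsymbol\varepsilon\|_2^2=O_p(d+\log m)$.*

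*Proof.* Condition on $\mathcal D$, and take $z\sim N(0,I_d)$ independent of $\boldsymbol\varepsilon$. Integrating the second expression below over $z$ gives the first, and integrating it over $\boldsymbol\varepsilon$ gives the inequality:
$$
\mathbb E\exp\frac{\|B_k^\top\boldsymbol\varepsilon\|_2^2}{4\sigma^2}
=\mathbb E\exp\frac{(B_kz)^\top\boldsymbol\varepsilon}{\sqrt2\,\sigma}
\le\mathbb E\exp\frac{\|z\|_2^2}4=2^{d/2}.
$$
By Markov's inequality and a union bound, the maximum exceeds $4\sigma^2(d+\log m+t)$ with probability at most $e^{-t}$. ∎

Taking $B_k=\tilde{\mathbf Z}_k/\sqrt{K_Zn}$ and using Assumption 4 gives
$$
\rho\le O_p(\zeta_n)+b_n+\delta_n=o_p(\lambda_1)+b_n+\delta_n. \tag{12}
$$
Taking $m=1$ and orthonormal columns gives $\|P\boldsymbol\varepsilon\|_2^2=O_p(\operatorname{rank}P)$ for any $\mathcal D$-measurable orthogonal projection $P$.

### Proof of Theorem 1

By (12), $\rho\le\lambda_1/2$ with probability tending to one. On this event, $Q(\hat\theta)\le Q(\theta^*)$ and (11) with $\theta=\hat\theta$, $\theta'=\theta^*$ yield
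$$
\|\Delta\|_H^2+\lambda_1\|\Delta_{S^c}\|_{2,1}\le3\lambda_1\|\Delta_S\|_{2,1}\le3\lambda_1\sqrt{s_v}\,\|\Delta_S\|_2 .
$$
Assumption 3(a) therefore applies to $\Delta$, so $\kappa_Z^2\|\Delta_S\|_2^2\le\|\tilde{\mathbf Z}\Delta\|_2^2/n\le\|\Delta\|_H^2$. It follows that $\|\Delta_S\|_2\le3\lambda_1\sqrt{s_v}/\kappa_Z^2$, and the right side of the display is at most $9s_v\lambda_1^2/\kappa_Z^2$. This proves (7).

Since $\bar{\mathbf X}\hat\gamma=P_X(\mathbf y-\mathbf Z\hat\theta)$,
$$
\bar{\mathbf X}(\hat\gamma-\gamma_0)+\mathbf Z\Delta=P_X\boldsymbol\varepsilon+\tilde{\mathbf Z}\Delta+P_X\mathbf r .
$$
The three terms have squared norms $O_p(p)$, $O_p(ns_v\lambda_1^2)$, and $O(ns_vq_e^{-2r})$. The second inequality of Assumption 3(a) now gives (8). Finally, (9) follows from $\|\Delta_k\|_2\le\|\Delta_S\|_2$ and $\|\hat g_k-g_{0k}\|_{L_2}\le\|\Delta_k\|_2+K_gq_e^{-r}$ for $k\in S$. ∎

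### Proof of Theorem 2

By (12), $\rho=o_p(\lambda_1)$. Hence, with probability tending to one,
$$
(2-\eta)\rho<\eta\lambda_1\qquad\text{and}\qquad C_G(\lambda_1+\rho)<C_\star\lambda_1<\min_{k\in S}\|\theta_k^*\|_2 .
$$
By Proposition 1, the minimizer is then unique, vanishes outside $S$, and satisfies $\|\hat\theta_k-\theta_k^*\|_2<\|\theta_k^*\|_2$ for each $k\in S$. Thus $\widehat S=S$. ∎

### Proof of Corollary 1

Let $D=[\bar{\mathbf X},\mathbf Z_S]$. Assumption 3(a) with $v\in V$ gives $D^\top D\succeq n\kappa_D^2I$, so each row of $(D^\top D)^{-1}D^\top$ has norm at most $1/(\kappa_D\sqrt n)$. On $\{\widehat S=S\}$, we have $\hat\mu_k^R-\mu_{0k}=a_k^\top(\boldsymbol\varepsilon+\mathbf r)$ for one such row $a_k^\top$. Lemma 1 with $d=1$, $m=p$ bounds the noise terms, and the Cauchy–Schwarz inequality bounds the remainder terms. Together they give $\|\hat\mu^R-\mu_0\|_\infty=O_p(r_{\mu,n})=o_p(\tau_N)$. Once this error is below $\tau_N$, thresholding labels every $k\notin S$ correctly. ∎

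### Proof of Theorem 3

By Corollary 1, it suffices to analyze the formulas of Section 2.3 with the true classes. Because $\tilde{\mathbf X}_c^\top W=0$ and $\tilde{\mathbf X}_c^\top\mathbf X_c=nA_{c,n}$, every starting value gives $\hat\mu_c^{DB}=\hat\mu_c^{or}$. Starting at the least-squares fit makes the correction zero, so both equal $\hat\mu_c^{PS}$. By (1) and (10),
$$
\sqrt n(\hat\mu_c^{or}-\mu_{0,c})=A_{c,n}^{-1}\tilde{\mathbf X}_c^\top\boldsymbol\varepsilon/\sqrt n+o_p(1).
$$
The sufficient condition for (10) follows from Assumption 2 and $\|A_{c,n}^{-1}\tilde{\mathbf X}_c^\top/\sqrt n\|_{\rm op}^2=\|A_{c,n}^{-1}\|_{\rm op}=O_p(1)$.

Fix $b\neq0$, and define $T:\mathbb R^n\to\mathbb R^N$ by $(Te)_i=b^\top\tilde{\mathbf X}_{c,i}^\top e_i/\sqrt n$. Then $\|T\|_{\rm op}=O(n^{-1/2})$. Given $\mathcal D$, the coordinates $\xi_i$ of $T\boldsymbol\varepsilon$ are independent and centered, with
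$$
\sum_i\mathbb E(\xi_i^2\mid\mathcal D)=b^\top\Gamma_{c,n}b,\qquad \sum_i\mathbb E(\xi_i^4\mid\mathcal D)=O(N/n^2)=o(1).
$$
Lyapunov's theorem, applied conditionally, gives $\sum_i\xi_i\xrightarrow{d}N(0,b^\top\Gamma_cb)$. The Cramér–Wold device and Slutsky's theorem yield the stated normal limit.

The same fourth-moment bound and Chebyshev's inequality give $\|T\boldsymbol\varepsilon\|_2^2=b^\top\Gamma_{c,n}b+o_p(1)$. Let $P$ project onto the columns of $[\mathbf X_c,W]$. Its rank is $o(n)$, and $\hat{\boldsymbol\varepsilon}=(I-P)(\boldsymbol\varepsilon+\mathbf r)$. Therefore
$$
\|T\hat{\boldsymbol\varepsilon}-T\boldsymbol\varepsilon\|_2\le O(n^{-1/2})\,(\|P\boldsymbol\varepsilon\|_2+\|\mathbf r\|_2)=o_p(1).
$$
Hence $b^\top\hat\Gamma_cb=\|T\hat{\boldsymbol\varepsilon}\|_2^2=b^\top\Gamma_{c,n}b+o_p(1)$ for every $b$. Both matrices are symmetric and of fixed size, so $\hat\Gamma_c-\Gamma_{c,n}=o_p(1)$. ∎
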